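\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Exp}{\mathsf{Exp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fail}{\texttt{<fail>}}
\newcommand{\M}{\mathcal{M}^{\mathrm{coo}}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\agg}[1]{\textnormal{\textsc{#1}}}

\title{Ranking the Teachers: A Short Proof that Hot PATE Preserves Diversity}
\author{Claude}
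\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hot PATE, due to Cohen, Cohen-Wang, Lyu, Nelson, Sarl\'os and Stemmer, privately samples a token from an ensemble of teachers that vote using shared randomness. Their main theorem says that a token to which enough teachers give probability $q$ keeps a proportional share of the output, however small $q$ is.

We derive this theorem from a single inequality: discarding a token whenever it has at most $t$ votes costs, in expectation, no more votes than discarding its $t$ strongest supporters. The proof ranks the teachers and observes that only $t$ of them fit in the top $t$. It uses no binomial comparison and no tail estimate. The inequality is tight, treats all four Hot PATE aggregators at once, and improves their constants, for example from $0.17$ to $1/2$. We also correct the original statement in the cases where it fails as printed.
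\end{abstract}

\section{Introduction}

A generative model answers a prompt with a distribution over tokens, and much of its value lies in the spread of that distribution. When the model depends on sensitive records, one would like to keep the spread while guaranteeing differential privacy (DP)~\cite{DMNS}. In the PATE framework~\cite{PATE}, the records are divided among $n$ teachers, each teacher casts a vote, and an aggregator releases a token that received many votes. If the teachers sample their votes independently from diffuse distributions, there may be no such token, even when all the distributions are equal.

\subsection{Hot PATE and its analysis}

Cohen et al.~\cite{Hot} overcome this by sampling all votes from shared randomness. Their main theorem (\cite[Theorem~2]{Hot}, summarized as Theorem~1 there) states that four aggregators, applied to these votes, are private and \emph{preserve diversity}. The substance is the \emph{transfer} property: if sufficiently many teachers, say $m$, give token $j$ probability at least $q$, then $j$ is returned with probability at least $\beta qm/n$.

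The proof in \cite[Lemma~1]{Hot} conditions on the randomness attached to $j$, compares the number of votes for $j$ with a binomial variable, invokes the median of the binomial, and estimates the probability of the conditioning event. A free parameter is then tuned for each aggregator. The obstacle is the dependence between votes, and the comparison does not in fact overcome it. With $m\ge2$ identical teachers the conditional count is $0$ or $m$, which does not stochastically dominate a nondegenerate binomial with the same mean.

Can transfer be proved without estimating the distribution of the count at all?

\subsection{Overview of Contributions and Roadmap}

We show that it can. Let $c_j$ be the number of votes for $j$, and let $p^{(i)}_j$ be the probability that teacher $i$ gives to $j$.

\begin{theorem}[Informal; see Lemma~\ref{lem:trim} and Theorem~\ref{thm:main}]
In a coordinated ensemble, $\E[c_j\one\{c_j>t\}]$ is at least the sum of all but the $t$ largest of $p^{(1)}_j,\dots,p^{(n)}_j$. Consequently:
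\begin{itemize}
\item With $T$-threshold privacy, a support of $2T$ teachers suffices for transfer with $\beta=1/2$.
\item With $(\eps,\delta)$-DP, a support of $2\lceil\eps^{-1}\log(1/\delta)\rceil$ teachers suffices for transfer with $\beta=1/4$.
\end{itemize}
\end{theorem}

The idea is to rank the teachers by how close they come to voting for $j$, with ties counted against them. A teacher who does vote for $j$ then has rank exactly $c_j$. Conditioning a teacher to vote for $j$ turns out to make its rank numerically larger. And without conditioning, at most $t$ teachers have rank at most $t$, whatever the dependence between them.

Section~\ref{sec:def} recalls the definitions, and Section~\ref{sec:coo} gives the proof. We use no result of \cite{Hot}. Earlier work, including the ideas we borrow, is discussed in Appendix~\ref{app:related}.

\paragraph{Corrections to the statement.}
We obtain every guarantee of \cite[Theorem~2]{Hot}, with the same or better constants, except where we give a counterexample. There are three exceptions. First, the majority threshold is printed one too high for odd $n$, which breaks the claim in two boundary cases (Appendix~\ref{app:tight}). Second, the DP weighted-sampling aggregator is defined through a private subroutine that cannot exist when $\delta<1/n$ and $n\ge2\eps^{-1}\log(1/\delta)$. We supply an explicit aggregator with the claimed parameters (Appendix~\ref{app:dp}). Third, for small $\delta$ the required support must exceed one teacher (Remark~\ref{rem:one}).

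\section{Diversity-Preserving Aggregation}\label{sec:def}

Teachers $i\in[n]$ hold distributions $\bp^{(i)}$ over a finite vocabulary $V$. An \emph{ensemble sampler} takes these distributions and returns a random element of $V\cup\{\fail\}$. Logarithms are natural.

\begin{definition}[Diversity preservation \cite{Hot}]
Write $c_{j,q}:=|\{i:p^{(i)}_j\ge q\}|$, and let $P_j$ be the probability that the sampler returns $j$. The sampler is \emph{$(\tau,\beta,\gamma)$-diversity-preserving} if, for all inputs, all $j\in V$ and all $q\in[0,1]$,
\[
\text{(transfer)}\quad c_{j,q}\ge\tau\ \Longrightarrow\ P_j\ge\beta\,\frac{c_{j,q}}{n}\,q,
\qquad\qquad
\text{(relevance)}\quad P_j\le\frac{\gamma}{n}\sum_i p^{(i)}_j .
\]
\end{definition}

Two inputs are \emph{neighbors} if they differ in one teacher's distribution. Two histograms are neighbors if they differ by moving one vote. An algorithm is $(\eps,\delta)$-DP if its output laws $P,P'$ on any two neighbors satisfy $P'(O)\le e^\eps P(O)+\delta$ for every set $O$. Throughout, $\eps>0$, $\delta\in(0,1)$, and
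\[
L:=\eps^{-1}\log(1/\delta).
\]
A sampler based on votes has \emph{$T$-threshold privacy} if it never returns a token with fewer than $T$ votes.

\begin{remark}[A single supporter]\label{rem:one}
Suppose $\tau\le1$, one teacher gives $j$ probability $1$, and the others give it probability $0$. Transfer requires $P_j\ge\beta/n$. Once that teacher also gives $j$ probability $0$, relevance requires $P_j=0$. So DP forces $\beta\le n\delta$, and a constant $\beta$ requires $\tau>1$ when $\delta$ is small.
\end{remark}

\section{Ensemble coordination}\label{sec:coo}

The coordinated ensemble of \cite{Hot} draws independent $u_k\sim\Exp[1]$ for $k\in V$, and sets
\[
y_i:=\arg\min_{k\in V}\ u_k/p^{(i)}_k,\qquad c_j:=|\{i:y_i=j\}|.
\]
Here $u_k/0=\infty$. Each minimizer is almost surely unique, and we ignore the null event that one is not. An \emph{aggregator} $A$ is a randomized map from histograms to $V\cup\{\fail\}$, and the sampler $\M_A$ returns $A(\bc)$.

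\subsection{Properties of coordinated histograms}

We start from a classical fact: one can draw a teacher's vote first and the shared randomness afterwards (see, e.g., \cite{MTM}).

\begin{claim}[Drawing the vote first]\label{cl:race}
Let $\bp$ be a distribution over $V$. Draw $y\sim\bp$, $s\sim\Exp[1]$ and $v_k\sim\Exp[1]$ for $k\in V$, all independently, and put
\begin{equation}\label{eq:race}
u_k:=s\,p_k+v_k\one\{k\ne y\}.
\end{equation}
Then $\min_k u_k/p_k$ equals $s$ and is attained at $y$, and the $u_k$ are independent $\Exp[1]$ variables.
\end{claim}

\begin{proof}
The first assertion is read off \eqref{eq:race}. On the event $y=\ell$, which has probability $p_\ell$, the linear map $(s,(v_k)_{k\ne\ell})\mapsto\bu$ has determinant $p_\ell$ and preserves the sum of the coordinates. Its image is the set of positive vectors with unique minimizer $\ell$. On each such set the density of $\bu$ is therefore $p_\ell\,e^{-\sum_k u_k}/p_\ell$.
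\end{proof}

In particular $y_i\sim\bp^{(i)}$, so $\E[c_j]=\sum_i p^{(i)}_j$. The next lemma says how much of this sum survives a threshold.

\begin{lemma}[Trimming]\label{lem:trim}
For every token $j$, real $t\ge0$ and $q\in[0,1]$,
\[
\E\big[c_j\one\{c_j>t\}\big]\ \ge\ \min_{D\subseteq[n],\,|D|\le t}\ \sum_{i\notin D}p^{(i)}_j\ \ge\ q\,(c_{j,q}-t).
\]
\end{lemma}

\begin{proof}
The second inequality is immediate. For the first, drop the teachers with $p^{(i)}_j=0$, who contribute to neither side. Give each remaining teacher a \emph{score} and a \emph{rank},
\[
z_i:=p^{(i)}_j\min_k\frac{u_k}{p^{(i)}_k},\qquad r_i:=|\{h:z_h\ge z_i\}|.
\]
The ranks have three properties.

\smallskip\noindent
(a) \emph{If $y_i=j$ then $r_i=c_j$.} Indeed $z_h\le u_j$ for every $h$, with equality exactly when $y_h=j$.

\smallskip\noindent
(b) \emph{At most $t$ teachers have $r_i\le t$.} The rank of a lowest-scoring such teacher counts them all.

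\smallskip\noindent
(c) \emph{$\Pr[r_i>t\mid y_i=j]\ge\Pr[r_i>t]$.} Use \eqref{eq:race} with $\bp=\bp^{(i)}$ to build $\bu$ from $(y,s,\bv)$ and $\bu'$ from $(j,s,\bv)$. Then $\bu'$ has the law of $\bu$ given $y_i=j$. With primes marking quantities computed from $\bu'$,
\[
u'_j=z'_i=z_i=s\,p^{(i)}_j,\qquad\text{and}\qquad u'_k\ge u_k\ \text{ for all }k\ne j.
\]
Each score is the minimum of $u_j$ and a nondecreasing function of the other coordinates, so $z'_h\ge\min\{z_i,z_h\}$. Thus $z_h\ge z_i$ implies $z'_h\ge z'_i$, and hence $r'_i\ge r_i$.

\smallskip\noindent
Applying (a), then (c), then (b),
\[
\E\big[c_j\one\{c_j>t\}\big]
=\sum_i p^{(i)}_j\Pr[r_i>t\mid y_i=j]
\ \ge\ \E\Big[\sum_{i:\,r_i>t}p^{(i)}_j\Big]
\ \ge\ \min_{|D|\le t}\sum_{i\notin D}p^{(i)}_j .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:sand}
Suppose that for every histogram $\bc$ and token $j$, the aggregator satisfies
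\begin{equation}\label{eq:sand}
\kappa\,\frac{c_j}{n}\,\one\{c_j>t\}\ \le\ \Pr[A(\bc)=j]\ \le\ \gamma\,\frac{c_j}{n}.
\end{equation}
Then $\M_A$ is $\big(\tau,\ \kappa(1-t/\tau),\ \gamma\big)$-diversity-preserving for every $\tau>t$.
\end{corollary}

\begin{proof}
Average \eqref{eq:sand} over $\bc$. The upper bound becomes relevance. The lower bound becomes transfer by Lemma~\ref{lem:trim}, since $c_{j,q}-t\ge(1-t/\tau)\,c_{j,q}$ when $c_{j,q}\ge\tau$.
\end{proof}

\subsection{Privacy properties}

Privacy passes from the aggregator to the sampler just as in \cite{Hot}.

\begin{observation}\label{obs:priv}
If $A$ is $(\eps,\delta)$-DP, then so is $\M_A$.
\end{observation}

\begin{proof}
For fixed $\bu$, replacing a teacher moves at most one vote. Average the DP inequality for $A$ over $\bu$.
\end{proof}

\subsection{Aggregators and Ensemble Samplers}

These are the four aggregators of \cite{Hot}. Each returns $\fail$ when it does not return a token.
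\begin{itemize}
\item $\agg{TWS}_{T,\gamma}$ returns each $j$ with $c_j\ge T$ with probability $c_j/\max\{M,n/\gamma\}$, where $M:=\sum_{k:\,c_k\ge T}c_k$.
\item $\agg{TArgMax}_T$ returns a token of largest count, provided that this count is at least $T$.
\item $\agg{LWS}_L$ puts each $j$ in a set $S$ independently with probability $c_j/n$. A subroutine selects $S^*\subseteq S$, keeping every $j\in S$ with $c_j\ge2L$. If $S^*\neq\emptyset$, a uniform element of $S^*$ is returned.
\item $\agg{LArgMax}_L$ obtains from a subroutine a pair $(k,\tilde c)$ with $\max_\ell c_\ell-L\le\tilde c\le c_k+L$. It returns $k$ if $\tilde c>n/2+L$.
\end{itemize}
The names $\agg{DPWS}_{(\eps,\delta)}$ and $\agg{DPArgMax}_{(\eps,\delta)}$ in \cite{Hot} denote the last two when the subroutine's output is $(\eps,\delta)$-DP. Parts 1--4 below correspond to the four assertions of \cite[Theorem~2]{Hot}, where the values of $\beta$ are $0.17$, $\frac12\log(2\tau/n)$, $\Theta(1)$ and $\Theta(1)$. Part~5 removes the need for a private subroutine.

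\begin{theorem}[Properties of the ensemble samplers]\label{thm:main}
The sampler $\M_A$ has the following properties.
\begin{enumerate}
\item For $\tau>0$, $\gamma\ge1$ and $A=\agg{TWS}_{\tau/2,\gamma}$, it has $(\tau/2)$-threshold privacy and is $(\tau,\frac12,\gamma)$-diversity-preserving.
\item For an integer $\tau\in(n/2,n]$ and $A=\agg{TArgMax}_T$ with $T=\lfloor n/2\rfloor+1$, it has $T$-threshold privacy and is $(\tau,\beta,2)$-diversity-preserving with
\[
\beta=1-\frac{n}{2\tau}\ \ge\ \frac12\log\frac{2\tau}{n}.
\]
With the printed threshold $T=\lceil n/2+1\rceil$, the same holds with $\beta=\frac12\log(2\tau/n)$, unless $\tau=(n+1)/2$ or $\tau=n=3$. In those two cases it is false in general.
\item For $A=\agg{LWS}_L$, it is $(4L,\frac14,1)$-diversity-preserving. It is $(\eps,\delta)$-DP if the subroutine's output is.
\item For $A=\agg{LArgMax}_L$, it is $(0.6n+3L,\frac16,2)$-diversity-preserving. It is $(\eps,\delta)$-DP if the subroutine's output is.
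\item For the explicit aggregator $A=\agg{HalfWS}_{(\eps,\delta)}$ of Appendix~\ref{app:dp}, it is $(\eps,\delta)$-DP and $(2\lceil L\rceil,\frac14,1)$-diversity-preserving. In particular, it attains the parameters of part~3, and those of part~4, whenever the respective $\tau$ exceeds $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Threshold privacy holds by definition. In parts 3 and 4, $A$ post-processes the subroutine's output, so Observation~\ref{obs:priv} gives DP. For diversity we apply Corollary~\ref{cor:sand} with the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Aggregator & $\kappa$ & $t$ & $\gamma$ & $\tau$ & $\kappa(1-t/\tau)$\\
\midrule
\agg{TWS} & $1$ & $\tau/2$ & $\gamma$ & $\tau$ & $1/2$\\
\agg{TArgMax} & $1$ & $n/2$ & $2$ & $\tau$ & $1-n/(2\tau)$\\
\agg{LWS} & $1/2$ & $2L$ & $1$ & $4L$ & $1/4$\\
\agg{LArgMax} & $1$ & $n/2+2L$ & $2$ & $0.6n+3L$ & $\ge1/6$\\
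\bottomrule
\end{tabular}
\end{center}
It remains to check \eqref{eq:sand} in each row.
\begin{enumerate}
\item The denominator $\max\{M,n/\gamma\}$ lies between $n/\gamma$ and $n$.
\item Token $j$ is returned exactly when $c_j>n/2$, and then $c_j/n\le1\le2c_j/n$. To compare the constants, put $x=2\tau/n\in(1,2]$ and note that $1-1/x\ge(x-1)/2\ge\frac12\log x$.
\item Token $j$ can be returned only if $j\in S$, which has probability $c_j/n$. Given $j\in S$, the expected size of $S$ is at most $2$. So if $c_j\ge2L$, the conditional probability of returning $j$ is at least $\E\big[1/|S|\,\big|\,j\in S\big]\ge1/2$, by Jensen's inequality.
\item A returned token $k$ has $c_k\ge\tilde c-L>n/2$, which gives the upper bound. If $c_j>n/2+2L$, then $\tilde c>n/2+L$, so some token is returned. That token has a strict majority, so it is $j$.
\end{enumerate}
The printed threshold in part~2 is treated in Appendix~\ref{app:tight}, and part~5 in Appendix~\ref{app:dp}.
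\end{proof}

The last row also covers the variant in the appendix of \cite{Hot} with $L<n/30$ and $\tau=0.6n$. There $t<17n/30$, so one may take $\beta=1/18$.

\section*{Conclusion}

In a coordinated ensemble, a threshold of $t$ votes costs each token at most the expected votes of $t$ teachers. This one fact gives the diversity guarantees of Hot PATE for both weighted sampling and majority voting, under both privacy notions. To analyze another aggregator, it is enough to check the pointwise condition \eqref{eq:sand}.

\begin{thebibliography}{99}

\bibitem{Afzali}
M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal.
Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

\bibitem{AS}
O.~Angel and Y.~Spinka.
Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

\bibitem{Hot}
E.~Cohen, B.~Cohen-Wang, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer.
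Hot PATE: Private aggregation of distributions for diverse tasks. In \emph{ICLR}, 2026. arXiv:2312.02132.

\bibitem{CGSS}
E.~Cohen, O.~Geri, T.~Sarl\'os, and U.~Stemmer.
Differentially private weighted sampling. arXiv:2010.13048, 2020.

\bibitem{DMS}
M.~Daliri, C.~Musco, and A.~T. Suresh.
Coupling without communication and drafter-invariant speculative decoding. In \emph{ISIT}, 2025.

\bibitem{DVGM}
D.~Desfontaines, J.~Voss, B.~Gipson, and C.~Mandayam.
Differentially private partition selection. \emph{Proceedings on Privacy Enhancing Technologies}, 2022.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{GKM}
B.~Ghazi, R.~Kumar, and P.~Manurangsi.
User-level differentially private learning via correlated sampling. In \emph{NeurIPS}, 2021.

\bibitem{LA}
C.~T. Li and V.~Anantharam.
A unified framework for one-shot achievability via the Poisson matching lemma. arXiv:1812.03616, 2018.

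\bibitem{MTM}
C.~J. Maddison, D.~Tarlow, and T.~Minka.
A* sampling. In \emph{NeurIPS}, 2014. arXiv:1411.0030.

\bibitem{PATE}
N.~Papernot, M.~Abadi, \'U.~Erlingsson, I.~Goodfellow, and K.~Talwar.
Semi-supervised knowledge transfer for deep learning from private training data. In \emph{ICLR}, 2017.

\bibitem{PFKA}
B.~Phan, G.~Flamich, A.~Khisti, and S.~Asoodeh.
Multi-marginal couplings for Metropolis--Hastings. arXiv:2605.12807, 2026.

\end{thebibliography}

\appendix

\section{Related work}\label{app:related}

Cohen et al.~\cite{Hot} is the closest work. The definition of diversity preservation, the samplers, and the arguments for relevance and for inherited privacy are theirs. They also survey the long history of coordinated sampling. What is new here is Lemma~\ref{lem:trim}, its proof by ranks, and the resulting derivation. We know of no other proof of their theorem.

Maddison, Tarlow and Minka~\cite{MTM} generate Gumbel variables top-down, starting from the maximum and its location. Claim~\ref{cl:race} is the first step of that construction, written for exponential variables. It is a form of memorylessness.

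Angel and Spinka~\cite{AS} analyze the same coupling and bound the probability that two samples, or all the samples in a given tuple, agree (see also \cite{DMS}). Their formula for agreement on $j$ normalizes each distribution by its mass at $j$, as our scores do. Li and Anantharam~\cite{LA} condition on the point selected by one distribution and bound its rank under a second. Their ranks order points, whereas ours order teachers. Phan et al.~\cite{PFKA} bound the expected number of distinct samples. Ghazi, Kumar and Manurangsi~\cite{GKM} and Afzali et al.~\cite{Afzali} use correlated sampling to aggregate privately distributions that are close in total variation. Transfer concerns a different regime, since the teachers may share only a tiny mass on a single token.

Cohen, Geri, Sarl\'os and Stemmer~\cite{CGSS}, and Desfontaines et al.~\cite{DVGM} in the case without sampling, choose reporting probabilities directly from the DP constraints, one of which is \eqref{eq:step} below. The aggregator in Appendix~\ref{app:dp} is a closed-form variant of their idea that returns a single token.

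\section{Tightness and Boundary Cases}\label{app:tight}

\paragraph{Tightness of Lemma~\ref{lem:trim}.}
Let each of the $n$ teachers give probability $q\in(0,1)$ to $j$ and $1-q$ to a token of its own. View $u_j/q$ as a shared clock of rate $q$, racing against $n$ independent private clocks of rate $1-q$. Then $c_j=r$ when the shared clock rings while exactly $r$ private clocks remain. By memorylessness, for $1\le r\le n$,
\begin{equation}\label{eq:example}
\Pr[c_j=r]\le\frac{q}{q+r(1-q)},\qquad\text{with equality for }r=n.
\end{equation}
For an integer $0\le t<n$ this gives $\E[c_j\one\{c_j>t\}]\le q(n-t)/(1-q)$. The ratio to the lower bound $q(n-t)$ tends to $1$ as $q\to0$.

\paragraph{The printed majority threshold.}
For even $n$, the threshold $\lceil n/2+1\rceil$ equals $\lfloor n/2\rfloor+1$. So let $n$ be odd and $T=(n+3)/2$. Put $d:=2\tau-n$, an odd number in $[1,n]$.

The claim fails for $d=1$: if $\tau$ teachers give $j$ probability $1$ and the rest give it $0$, then $c_j=\tau<T$ and $j$ is never returned. It also fails for $d=n=3$: here $T=3$, and \eqref{eq:example} with $q=0.01$ gives $P_j=q/2.98<\frac12(\log2)\,q$.

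In the other cases, either $d\ge5$, or $d=3$ and $n\ge5$. Both imply $d-1\ge d/2+d^2/(4n)$. Corollary~\ref{cor:sand} applies with $\kappa=1$, $t=(n+1)/2$ and $\gamma=2$. With $x=2\tau/n=(n+d)/n$, it gives
\[
\beta=\frac{d-1}{n+d}\ \ge\ \frac{d/2+d^2/(4n)}{n+d}=\frac{x-1/x}{4}=\frac12\sinh(\log x)\ \ge\ \frac12\log x .
\]
This completes part~2 of Theorem~\ref{thm:main}.

\section{An Explicit DP Aggregation Method}\label{app:dp}

\paragraph{Why a change is needed.}
Suppose $n\ge2L$ and $\delta<1/n$. If every teacher gives $j$ probability $1$, then $\agg{LWS}_L$ returns $j$ with certainty. If one teacher switches to another token, the outcome differs from $j$ with probability at least $1/n>\delta$. So no choice of subroutine makes this sampler $(\eps,\delta)$-DP. The remedy is to leave some probability on $\fail$ even when the vote is unanimous.

Define
\[
g(x):=\min\big\{x/n,\ \delta e^{\eps(x-1)}\big\}.
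\]
The aggregator $\agg{HalfWS}_{(\eps,\delta)}$ returns each token $j$ with probability $g(c_j)/2$. It returns $\fail$ with the remaining probability, which is at least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 5]
\emph{Diversity.} For an integer $x>\lceil L\rceil$ we have $\delta e^{\eps(x-1)}\ge1$, so $g(c_j)=c_j/n$ whenever $c_j>\lceil L\rceil$. Hence \eqref{eq:sand} holds with $\kappa=1/2$, $t=\lceil L\rceil$ and $\gamma=1$, and Corollary~\ref{cor:sand} gives the parameters $(2\lceil L\rceil,\frac14,1)$.

Now let $\tau>1$ be as in part~3 or part~4, and suppose $m:=c_{j,q}\ge\tau$. Then $m\ge2$, as $m$ is an integer. Also $m\ge4L$, which in part~4 follows from $m\ge0.6m+3L$. Thus $m\ge\max\{2,4L\}\ge2\lceil L\rceil$, and the transfer guarantee applies.

\emph{Privacy.} The function $g$ is nondecreasing, and for every integer $x\ge0$,
\begin{equation}\label{eq:step}
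g(x+1)\le e^\eps g(x)+\delta .
\end{equation}
This is clear if $x=0$ or $g(x)=\delta e^{\eps(x-1)}$. Otherwise $1/n\le g(x)=x/n\le\delta e^{\eps x}$. Then $n\delta\ge e^{-\eps x}\ge1-\eps x$, and the right side of \eqref{eq:step} is at least $\big((1+\eps)x+1-\eps x\big)/n=(x+1)/n$.

Let $P$ and $P'$ be the output laws before and after a vote moves from $k$ to $j$. Only $j$ and $\fail$ can gain probability. By \eqref{eq:step}, $P'(j)\le e^\eps P(j)+\delta/2$. By \eqref{eq:step} and $P'(k)\le1/2\le P(\fail)$,
\[
P'(\fail)-P(\fail)\ \le\ P(k)-P'(k)\ \le\ (e^\eps-1)P'(k)+\frac\delta2\ \le\ (e^\eps-1)P(\fail)+\frac\delta2 .
\]
Summing over any set $O$ of outcomes gives $P'(O)\le e^\eps P(O)+\delta$. Observation~\ref{obs:priv} finishes the proof.
\end{proof}

\end{document}
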